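\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{algorithm}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\sign}{sign}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Sop}{\mathcal{S}}
\newcommand{\Top}{\mathcal{T}}
\newcommand{\e}{\varepsilon}
\newcommand{\tran}{\mathsf{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Private synthetic data for weakly dependent populations]{Private synthetic data in polynomial time\\ for weakly dependent populations}
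\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Private synthetic data in high dimension face two obstacles. Preserving all low-dimensional marginals is computationally hard, and preserving all Lipschitz statistics takes exponentially many records. We show that both obstacles disappear for every population on the Boolean cube whose covariance matrix stays bounded under external fields. This nonparametric class contains all Rayleigh measures, the bases of every matroid, and high-temperature Ising models with any number of hidden variables. For each fixed accuracy $\delta$, we give a polynomial-time $\e$-differentially private algorithm whose $k$ output records lie within $\delta\sqrt{k}$, in operator norm, of a fresh sample from the population. The algorithm reads only noisy marginals of bounded order. It needs no public data and no reference distribution, so no R\'enyi condition number enters its cost. The proof rests on a dimension-free Jackson inequality, which allows us to compute a generator for the population from its moments by linear algebra.
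\end{abstract}

\maketitle

\section{Introduction}

The custodian of a sensitive data set rarely knows in advance what analysts will want to do with it. This is the appeal of synthetic data: one publishes artificial records once, with a guarantee of privacy, and the analysts use them in place of the real ones. When each record has many attributes, two negative results stand in the way. If one-way functions exist, no efficient private algorithm produces synthetic Boolean data that preserve all two-dimensional marginals~\cite{UV}. And regardless of running time, the Wasserstein error of private synthetic data in dimension $p$ decays only like $n^{-1/p}$ in the number $n$ of records~\cite{BSVmeasures,HVZ}.

Both results concern the worst case. Boedihardjo, Strohmer and Vershynin~\cite{BSV} proposed to treat the data as a sample from an unknown population $\nu$, and to look for populations on which the problem is tractable. Their method reweights a sample from a known distribution $\mu$, at a cost polynomial in the R\'enyi condition number of $\nu$ with respect to $\mu$. This number grows exponentially with $p$ unless $\mu$ is already a very good model of $\nu$. They closed with two questions. How should one obtain $\mu$ when $\nu$ is unknown? And what do the preserved linear statistics say about tasks such as clustering and regression?

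We address both questions for a large class of populations, defined by a single dimension-free bound on the dependence between attributes. For these populations no $\mu$ is needed. Their marginals of bounded order determine the law of an entire record, up to a small transportation error, and such records can be generated from noisy marginals in polynomial time. As far as we know, this is new even when privacy is not required.

\section{Problem setup and main results}

\subsection{The problem}
Records are elements of $\Omega=\{-1,1\}^p$, where $p\ge2$. The true data $X=(x_1,\dots,x_n)$ are drawn independently from an unknown probability measure $\nu$ on $\Omega$, and we wish to output synthetic data $Y=(y_1,\dots,y_k)$ in $\Omega$. We identify a data set with the matrix whose rows are its records.

\begin{definition}[Differential privacy \cite{DMNS}]
A randomized algorithm $\mathcal M$ is $\e$-differentially private if $\mathbb P\{\mathcal M(X)\in E\}\le e^{\e}\,\mathbb P\{\mathcal M(\bar X)\in E\}$ for every event $E$ and all $X,\bar X\in\Omega^n$ that differ in one record.
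\end{definition}

We write $x(i)$ for the coordinates of a vector, $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. The letter $C$ denotes sufficiently large absolute constants. Running times count arithmetic operations and draws of standard random variables.

\subsection{Defining accuracy}
In~\cite{BSV}, the synthetic data are called \emph{$\delta$-accurate} for a family $\FF$ of test functions if the averages of each $f\in\FF$ over $X$ and over $Y$ differ by at most $\delta$. The main example is the family of \emph{marginals} of dimension at most $d$, whose test functions indicate that at most $d$ given attributes take given values.

We aim for more. We want $Y$ to be close, record by record, to a genuine sample $X'=(x_1',\dots,x_k')$ from the population, in the sense that
\begin{equation}\label{eq:faithful}
\|Y-X'\|\le\delta\sqrt k .
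\end{equation}
For scale, a single column of $X'$ already has norm $\sqrt k$. The bound \eqref{eq:faithful} serves many tasks at once.

\emph{Marginals.} Every column of $Y$ differs from the same column of $X'$ in at most $\delta^2k/4$ entries. Hence all $d$-dimensional marginals agree up to $d\delta^2/4$.

\emph{Regression and principal components.} For all $\theta\in\R^p$, the root mean squares of $\ip{\theta}{\cdot}$ on the two data sets differ by at most $\delta|\theta|$, and so do the standard deviations.

\emph{Clustering and other Lipschitz statistics.} For every matrix $A$ with $p$ columns and every $1$-Lipschitz function $\psi$,
\[
\Big|\frac1k\sum_{r=1}^k\psi(Ay_r)-\frac1k\sum_{r=1}^k\psi(Ax_r')\Big|\le\frac{|(Y-X')A^\tran|}{\sqrt k}\le\delta|A| .
\]
The choice $A=I/\sqrt p$ bounds the normalized Wasserstein distance by $\delta$. In particular, the average normalized distance to the nearest center is preserved up to $\delta$ for every set of centers.

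\subsection{A statistical framework without a reference distribution}\label{ss:framework}
The method of~\cite{BSV} is governed by the R\'enyi condition number $\kappa(\nu\|\mu)=\int(d\nu/d\mu)^2\,d\mu$, which multiplies over independent attributes. If $\mu$ is uniform and the attributes are independent with mean $b$, then $\kappa=(1+b^2)^p$.

We use a quantity that depends on $\nu$ alone. For an \emph{external field} $z\in\R^p$, let $\nu_z$ be the probability measure proportional to $e^{\ip zx}\nu(x)$. Denote its mean by $m(z)$ and its covariance matrix by $\Sigma(z)$. The \emph{susceptibility} of $\nu$ is
\[
\chi(\nu)=\sup_{z\in\R^p}\|\Sigma(z)\| .
\]
Measures with bounded $\chi$ were studied by Eldan and Shamir~\cite{ES} under the name semi-log-concave. The condition is an unnormalized form of spectral independence~\cite{ALO}, imposed under all external fields. Here are some examples.

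\begin{enumerate}
\item Product measures have $\chi\le1$.
\item Rayleigh measures, whose attributes are nonpositively correlated under every field, have $\chi\le2$. Indeed, a positive semidefinite matrix with nonpositive off-diagonal entries is dominated by twice its diagonal. Determinantal measures and random spanning trees belong here.
\item Identify records with subsets of $[p]$. If $\log\sum_S\nu(S)\prod_{i\in S}u_i^{\alpha}$ is concave on the positive orthant for some $\alpha\in(0,1]$, then $\chi\le4/\alpha$, as one sees by computing the Hessian. These are the fractionally log-concave measures~\cite{AASV}. The uniform measure on the bases of any matroid qualifies with $\alpha=1$~\cite{AOV}.
\item An Ising model $\nu(x)\propto\exp(\frac12\ip{Jx}{x}+\ip hx)$ with $0\preceq J\preceq(1-c)I$ has $\chi\le1/c$~\cite{EKZ}.
\item Hiding attributes does not increase $\chi$. For independent blocks of attributes, $\chi$ is the maximum over the blocks. Reweighting $\nu$ by an \emph{arbitrary} function with values in $[1,R]$ multiplies $\chi$ by at most $R$, since each $\nu_z$ grows pointwise by at most this factor.
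\end{enumerate}

By the last item, every density with values in $[\frac12,\frac32]$ relative to the uniform measure has $\chi\le3$. So the class has exponentially many degrees of freedom, and learning it in total variation takes exponentially many records.

\subsection{Our approach}
Observe a random record $x\sim\nu$ through Gaussian noise:
\begin{equation}\label{eq:Z}
Z_t=tx+B_t,\qquad t\ge0,
\end{equation}
where $B$ is an independent standard Brownian motion in $\R^p$. This is stochastic localization~\cite{Eldan,EM}. The process $Z$ is a diffusion with drift $m$, and by a time $T$ of order $\log(1/\delta)$ it has nearly revealed $x$. One could try to learn the drift and simulate the diffusion. The difficulty is that a drift fitted on the true trajectories need not be accurate on the simulated ones.

We never simulate it. Instead, we expand $m(Z_T)$ as a polynomial in the Gaussian increments that drive the diffusion. The coefficients are obtained by applying a chain of \emph{linear contractions} to the function $m$, so errors made along the chain add up without being amplified. We prove that every function in the chain is close to a polynomial whose degree does not depend on $p$. On polynomials, the contractions become matrices that can be computed from low-order marginals.

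\subsection{Algorithm}\label{ss:algorithm}
Given $K\ge1$ and $\eta\in(0,1/2]$, set
\begin{equation}\label{eq:parameters}
\begin{gathered}
T=\lceil4\log(12/\eta)\rceil,\qquad Q=e^{KT},\qquad L=\lceil Q^{13}\rceil,\qquad D=\lceil Q^{36}\rceil,\\
\tau=T/L,\qquad \rho=(1-\sqrt\tau)^{1/2}.
\end{gathered}
\end{equation}
None of these depends on $p$, and $L,D\le\eta^{-CK}$.

For $1\le l\le L$, let $\phi_l$ be the column vector of all monomials of degree at most $D$ in the coordinates of $Z_{l\tau}$, and let $\phi_0=1$. Put $\xi_l=(B_{l\tau}-B_{(l-1)\tau})/\sqrt\tau$, with the convention $\xi_l(0)=1$. Define the matrices
\begin{equation}\label{eq:matrices}
\Gamma_l=\E\phi_l\phi_l^\tran,\qquad N_{l,j}=\E\,\xi_l(j)\,\phi_{l-1}\phi_l^\tran\quad(0\le j\le p),\qquad N_*=\E\phi_Lx^\tran .
\end{equation}
After integrating out $B$, each entry is the expectation of an explicit function of at most $2D$ coordinates of $x$. It is therefore an explicit linear combination of the moments $\E x^S$ with $|S|\le2D$, where $x^S=\prod_{i\in S}x(i)$. The \emph{generator} maps $g=(g_1,\dots,g_L)\in(\R^p)^L$ to the row vector
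\begin{equation}\label{eq:G}
\begin{gathered}
G(g)=A_1(g_1)\cdots A_L(g_L)\,\Gamma_L^{-1}N_*\in\R^p,\\
\text{where}\quad A_l(g_l)=\Gamma_{l-1}^{-1}\Big(N_{l,0}+\rho\sum_{j=1}^pg_l(j)N_{l,j}\Big).
\end{gathered}
\end{equation}
Below, $\Lap(\sigma)$ is the distribution with density proportional to $e^{-|u|/\sigma}$.

\begin{algorithm}[ht]
\caption{Private synthetic data from noisy moments}\label{alg}
\raggedright
\textbf{Input:} the true data $X\in\Omega^n$; parameters $K,\delta,\e$; the output size $k$.

Use \eqref{eq:parameters} with $\eta=\delta^2/121$, and let $\FF=\{S\subset[p]:1\le|S|\le2D\}$.
\begin{enumerate}
\item[\bf1.] \textbf{Add noise:} For $S\in\FF$, compute $a_S=\frac1n\sum_{r=1}^nx_r^S+\lambda_S$, with independent $\lambda_S\sim\Lap\big(2|\FF|/(\e n)\big)$.
\item[\bf2.] \textbf{Build the generator:} Form the matrices \eqref{eq:matrices} with $a_S$ in place of $\E x^S$. Let $\widetilde G$ be the resulting map \eqref{eq:G}, with pseudoinverses if necessary.
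\item[\bf3.] \textbf{Generate:} Evaluate $\widetilde G$ at $k$ independent standard Gaussian inputs. Let $V$ be the $k\times p$ matrix of the results.
\item[\bf4.] \textbf{Project:} Find $U\in[-1,1]^{k\times p}$ minimizing $\|U-V\|$ up to an additive error $\eta\sqrt k$.
\item[\bf5.] \textbf{Round:} Draw independent signs $Y_{ri}$ with means $U_{ri}$.
\end{enumerate}
\textbf{Output:} the synthetic data $Y\in\Omega^k$.
\end{algorithm}

\subsection{Privacy and accuracy guarantees}

\begin{theorem}[Privacy]\label{thm:privacy}
Algorithm~\ref{alg} is $\e$-differentially private.
\end{theorem}

This holds for all inputs, whether or not they come from a population of small susceptibility. Our main result is the following.

\begin{theorem}[Accuracy]\label{thm:accuracy}
Let $K\ge1$, $\e\in(0,1]$ and $\delta,\gamma\in(0,1/2]$, and put $M=\delta^{-CK}$. Suppose that the true data are drawn independently from a population with $\chi(\nu)\le K$, and that
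\[
\min(\e n,k)\ge\gamma^{-1}p^{M}.
\]
Then the output $Y$ of Algorithm~\ref{alg} can be coupled with a sample $X'$ of $k$ independent records from $\nu$, independent of $X$, so that
\[
\|Y-X'\|\le\delta\sqrt k\quad\text{with probability at least }1-\gamma .
\]
The running time is polynomial in $n$, $k$ and $p^M$.
\end{theorem}

Thus for fixed $K$ and $\delta$ everything is polynomial in the dimension. The exponent is very large, and we make no claim of practicality. In the language of~\cite{BSV}, we obtain the following.

\begin{corollary}[All marginals]\label{cor:marginals}
Let $K,\e,\delta,\gamma$ and $\nu$ be as above, let $d\ge1$, and assume that $\min(\e n,k)\ge\gamma^{-1}p^{(d/\delta)^{CK}}$. In time polynomial in $n$ and $k$, one can generate $\e$-differentially private synthetic data that, with probability at least $1-2\gamma$, are $\delta$-accurate for all marginals of dimension at most $d$.
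\end{corollary}

The proof also shows how much the linear statistics know about the population.

\begin{corollary}[Marginals determine the population]\label{cor:determine}
Let $K\ge1$ and $\delta\in(0,1/2]$. If two populations of susceptibility at most $K$ have the same marginals up to dimension $\delta^{-CK}$, then they admit a coupling $(x,x')$ with $\E\ip{\theta}{x-x'}^2\le\delta^2|\theta|^2$ for all $\theta\in\R^p$.
\end{corollary}

A power of $1/\delta$ is necessary here. The two densities $1\pm\frac12x(1)\cdots x(r)$ have $\chi\le3$ and share all marginals of dimension less than $r$. In any coupling the two parities disagree with probability at least $1/2$, so $\E(x(i)-x'(i))^2\ge2/r$ for some $i$.

The analytic core of these results is a Jackson inequality with no dependence on the dimension. Call a function on $\R^p$ \emph{tame} if it is smooth and it and each of its derivatives grow at most polynomially. Write $\|f\|_t^2=\E|f(Z_t)|^2$.

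\begin{theorem}[Polynomial approximation]\label{thm:jackson}
Let $\chi(\nu)\le K$, let $t>0$, and let $D\ge0$ be an integer. Let $\Pi_t$ be the orthogonal projection, for the norm $\|\cdot\|_t$, onto the polynomials of degree at most $D$. Then every tame function $f$ satisfies
\[
\|f-\Pi_tf\|_t^2\le\frac{4te^{3Kt}}{D+1}\,\|\nabla f\|_t^2 .
\]
\end{theorem}

All statements are proved in Section~\ref{s:proofs}.

\subsection{Related work}
Adding Laplacian noise to low-order Fourier coefficients, as in our first step, goes back to Barak et al.~\cite{Barak}. They then solve a linear program on the whole cube. The paper~\cite{BSV} solves it on a random subset, whose size is proportional to $\kappa(\nu\|\mu)$. Bojkovic and Loh~\cite{BL} draw this subset from a private density estimate. Our hypothesis and that of~\cite{BSV} are incomparable, since a population with polynomial $\kappa$ can have large susceptibility. Ours holds with a constant $K$ for the populations listed in Section~\ref{ss:framework}, whose R\'enyi condition number relative to the uniform measure is in general exponential in $p$.

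For arbitrary data, polynomial time suffices to preserve \emph{most} marginals~\cite{BSVcov}, and fixed-parameter tractability is studied in~\cite{Ghazi}. Guarantees for all Lipschitz or all smooth statistics~\cite{BSVmeasures,HVZ,DHZ} have rates whose exponents deteriorate with the dimension. Private algorithms are also known for parametric families, such as product measures~\cite{KLSU} and Markov random fields~\cite{ZKKW}. Afzali et al.~\cite{Afzali} recently showed that every class learnable in total variation admits a private sampler. For our class, that route needs exponentially many records.

Stochastic localization was turned into a sampling algorithm by El Alaoui, Montanari and Sellke~\cite{EMS}. Anari et al.~\cite{AHLVXY} use it under a bound on the tilted covariances, given an oracle for the Laplace transform of $\nu$. General guarantees for diffusion models likewise assume that an accurate drift is supplied~\cite{CCLLSZ}. Gatmiry, Kelner and Lee~\cite{GKL} learn the drift by piecewise polynomial regression for Gaussian mixtures. In our setting the population is nonparametric and is seen only through noisy marginals.

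Several ideas in the proof come from elsewhere. Lemma~\ref{lem:frequency} is a monotonicity formula for parabolic frequency, in the tradition of~\cite{Poon}. For log-concave measures, such a formula is due to Klartag and Putterman~\cite{KP}, and we adapt their computation. We then compare the frequency with the order of vanishing at time zero to obtain polynomial approximation. The role of such approximation rates in learning is discussed by Bizeul and Klartag~\cite{BK}. The expansion in Section~\ref{ss:exact} is a discrete, damped version of the Veretennikov--Krylov formula~\cite{VK}. Products of moment matrices resembling \eqref{eq:G} appear in spectral learning of hidden Markov models~\cite{HKZ}.

\section{Proofs}\label{s:proofs}

\subsection{Privacy}
Changing one record moves each of the $|\FF|$ empirical moments by at most $2/n$. So their vector has $\ell^1$ sensitivity at most $2|\FF|/n$, and by the Laplacian mechanism~\cite{DMNS} the family $(a_S)$ is $\e$-differentially private. Steps 2--5 see the data only through this family. This proves Theorem~\ref{thm:privacy}.

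\subsection{A record observed through noise}\label{ss:noise}
From now on $\chi(\nu)\le K$. Since $\nabla m=\Sigma$, the map $m$ is $K$-Lipschitz. We use a standard fact of filtering theory; see \cite[Chapter~7]{LS} or~\cite{EM}. For the process \eqref{eq:Z}, the conditional law of $x$ given $(Z_s)_{s\le t}$ is $\nu_{Z_t}$, and
\begin{equation}\label{eq:W}
W_t=Z_t-\int_0^tm(Z_s)\,ds
\end{equation}
is a standard Brownian motion.

For a standard Brownian motion $w$, let $\Phi_s(z)$ be the solution of
\[
\Phi_s(z)=z+\int_0^sm(\Phi_r(z))\,dr+w_s .
\]
It exists and is unique path by path. Thus $Z$ is the solution started at $0$ and driven by $W$. Let $P_sf(z)=\E f(\Phi_s(z))$ be the associated semigroup. Its generator is $\LL=\frac12\Delta+\ip{m}{\nabla}$. Applying the filtering fact to $\nu_z$, we see that
\begin{equation}\label{eq:transition}
\Phi_s(z)\ \text{ has the law of }\ z+s\bar x+B_s,\quad\text{where }\bar x\sim\nu_z\text{ is independent of }B .
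\end{equation}
Writing out the Gaussian density in \eqref{eq:transition} gives, for $s>0$,
\begin{equation}\label{eq:laplace}
P_sf(z)=\frac{e^{-|z|^2/(2s)}}{\E e^{\ip zx}}\;\E\big[f(Z_s)\,e^{\ip{z}{Z_s}/s}\big].
\end{equation}

All derivatives of $m$ are bounded, being cumulants of measures on the cube. Hence, on bounded time intervals, every derivative of positive order of $z\mapsto\Phi_s(z)$ has a deterministic bound, and $P_s$ preserves tameness, uniformly in $s$. This justifies the differentiations and integrations by parts below. These bounds may depend on $p$, but we use them only qualitatively.

The quantitative input concerns the Jacobian $J_s=\nabla\Phi_s(z)$. It solves $J_s'=\Sigma(\Phi_s(z))J_s$ with $J_0=I$, so
\begin{equation}\label{eq:jacobian}
\|J_s-I\|\le e^{Ks}-1,\qquad\text{and hence}\qquad|\nabla P_sf|^2\le e^{2Ks}P_s|\nabla f|^2 .
\end{equation}
Finally, $\LL(fh)=f\LL h+h\LL f+\ip{\nabla f}{\nabla h}$. Differentiating $P_s(P_{t-s}f\cdot P_{t-s}h)$ in $s$ therefore yields, for tame $f$ and $h$,
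\begin{equation}\label{eq:covariance}
P_t(fh)-P_tf\cdot P_th=\int_0^tP_s\ip{\nabla P_{t-s}f}{\nabla P_{t-s}h}\,ds .
\end{equation}

\subsection{Polynomial approximation}
Fix $t>0$ and a tame function $u$ that is not identically zero. For $0\le s\le t$, put
\[
u_s=P_{t-s}u,\qquad H(s)=\|u_s\|_s^2 .
\]
Then $(\partial_s+\LL)u_s=0$, and so
\begin{equation}\label{eq:Hprime}
H'(s)=\|\nabla u_s\|_s^2 .
\end{equation}
We have $H(s)>0$ for $s>0$. Indeed, $Z_s$ has a positive density, and $u_s\not\equiv0$ by \eqref{eq:laplace} and the injectivity of the Laplace transform.

The ratio $sH'(s)/H(s)$ is called the frequency. If $Z$ were a Brownian motion and $u$ a Hermite polynomial, it would equal the degree of $u$.

\begin{lemma}[Monotonicity of the frequency]\label{lem:frequency}
The function $s\mapsto e^{Ks}\,sH'(s)/H(s)$ is nondecreasing on $(0,t]$.
\end{lemma}

\begin{proof}
All functions in this proof are evaluated at $Z_s$. Let $v=\nabla u_s$. Differentiating the equation for $u_s$ in space gives $(\partial_s+\LL)v=-\Sigma v$. Hence
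\begin{equation}\label{eq:Hsecond}
H''(s)=\E|\nabla^2u_s|^2-2\E\ip{\Sigma v}{v}.
\end{equation}
The density of $Z_s$ is proportional to $e^{-\Psi}$, where $\Psi(z)=|z|^2/(2s)-\log\E e^{\ip zx}$. Note that $\nabla^2\Psi=I/s-\Sigma$. Let $\mathcal A=\Delta-\ip{\nabla\Psi}{\nabla}$. Integration by parts gives $H'(s)=-\E\,u_s\mathcal Au_s$, and also the integrated Bochner formula
\[
\E(\mathcal Au_s)^2=\E|\nabla^2u_s|^2+\E\ip{(\nabla^2\Psi)v}{v}=\E|\nabla^2u_s|^2+\frac{H'(s)}{s}-\E\ip{\Sigma v}{v}.
\]
By the Cauchy--Schwarz inequality, the left side is at least $H'(s)^2/H(s)$. Substituting into \eqref{eq:Hsecond} and using $\Sigma\preceq KI$, we get
\[
H''=\E(\mathcal Au_s)^2-\frac{H'}{s}-\E\ip{\Sigma v}{v}\ \ge\ \frac{(H')^2}{H}-\Big(\frac1s+K\Big)H' .
\]
This says that $(H'/H)'\ge-(1/s+K)H'/H$, which is the claim.
\end{proof}

\begin{lemma}[Order of vanishing]\label{lem:vanishing}
If $\E\,u(Z_t)q(Z_t)=0$ for all polynomials $q$ of degree at most $D$, then $H(s)=O(s^{D+1})$ as $s\to0$. The implicit constant may depend on everything except $s$.
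\end{lemma}

\begin{proof}
By \eqref{eq:laplace}, the function $u_0=P_tu$ is a smooth multiple of $\E[u(Z_t)e^{\ip z{Z_t}/t}]$. The assumption thus implies that all derivatives of $u_0$ of order at most $D$ vanish at the origin. Define
\[
H_j(s)=\sum_{|\alpha|\le j}\|\partial^\alpha u_s\|_s^2 ,
\]
where $\alpha$ runs over multi-indices of order at most $j$. Since $Z_0=0$, we have $H_j(0)=0$ for $j\le D$.

By the Leibniz rule, $(\partial_s+\LL)\partial^\alpha u_s$ is a combination, with bounded coefficients, of derivatives of $u_s$ of order at most $|\alpha|$. Moreover,
\[
\frac{d}{ds}\|\partial^\alpha u_s\|_s^2=\|\nabla\partial^\alpha u_s\|_s^2+2\E\big[\partial^\alpha u_s\cdot(\partial_s+\LL)\partial^\alpha u_s\big](Z_s).
\]
Therefore $H_j'\le c_jH_{j+1}$ for some finite $c_j$. The function $H_{D+1}$ is bounded on $[0,t]$. Integrating $D+1$ times gives $H=H_0=O(s^{D+1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jackson}]
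Let $u=f-\Pi_tf$. We may assume that $u\not\equiv0$. By Lemma~\ref{lem:frequency}, the frequency has a limit as $s\to0$. If this limit were less than $D+1$, then integrating $H'/H$ would give $H(s)\ge cs^b$ near zero, with $c>0$ and $b<D+1$. This contradicts Lemma~\ref{lem:vanishing}. So the limit is at least $D+1$, and Lemma~\ref{lem:frequency} gives
\[
H'(s)\ge aH(s)\quad\text{on }(0,t],\qquad\text{where }a=\frac{(D+1)e^{-Kt}}{t}.
\]
The constant of Lemma~\ref{lem:vanishing} has now disappeared. It follows that
\[
\int_0^t\sqrt{H'(s)}\,ds\le\frac1{\sqrt a}\int_0^t\frac{H'(s)}{\sqrt{H(s)}}\,ds=\frac{2\|u\|_t}{\sqrt a}.
\]
By orthogonality, $\|u\|_t^2=\E\,u(Z_t)f(Z_t)$ and $\E u(Z_t)=0$. Apply \eqref{eq:covariance} at the origin, and then \eqref{eq:jacobian} and \eqref{eq:Hprime}:
\[
\|u\|_t^2\le\int_0^t\|\nabla P_{t-s}f\|_s\,\|\nabla u_s\|_s\,ds\le e^{Kt}\|\nabla f\|_t\cdot\frac{2\|u\|_t}{\sqrt a}.
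\]
Dividing by $\|u\|_t$ and squaring completes the proof.
\end{proof}

By summing over components, Theorem~\ref{thm:jackson} extends to functions with values in a Euclidean space, with the same constant.

\subsection{The generator with exact moments}\label{ss:exact}
We now use the parameters \eqref{eq:parameters}. With $W$ as in \eqref{eq:W}, define
\begin{equation}\label{eq:coupling}
g_l=\frac{W_{l\tau}-W_{(l-1)\tau}}{\sqrt\tau},\qquad l=1,\dots,L .
\end{equation}
Then $g=(g_1,\dots,g_L)$ is a standard Gaussian vector, coupled with $x$.

\begin{proposition}[Accuracy of the generator]\label{prop:exact}
For every unit vector $\theta\in\R^p$, we have $\E\ip{\theta}{G(g)-x}^2\le\eta^2$.
\end{proposition}

The proof compares two operators. Both take a tame function $F$ with values in a Euclidean space to a list of $p+1$ such functions. For $z\in\R^p$, abbreviate $\Phi=\Phi_\tau(z)$ and $\zeta=w_\tau/\sqrt\tau$, where $w$ drives the flow. Let $\bar x\sim\nu_z$, let $\xi$ be an independent standard Gaussian vector, and put $\bar\Phi=z+\tau\bar x+\sqrt\tau\,\xi$. Define
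\begin{align*}
\Top F(z)&=\Big(\E F(\Phi),\ \rho\E[\zeta(1)F(\Phi)],\ \dots,\ \rho\E[\zeta(p)F(\Phi)]\Big),\\
\Sop F(z)&=\Big(\E F(\bar\Phi),\ \rho\E[\xi(1)F(\bar\Phi)],\ \dots,\ \rho\E[\xi(p)F(\bar\Phi)]\Big).
\end{align*}
The operator $\Top$ produces the expansion in the variables $g_l$, while $\Sop$ is the one that can be computed from moments. By Bessel's inequality and \eqref{eq:transition}, we have $|\Sop F|^2\le P_\tau|F|^2$, so
\begin{equation}\label{eq:contraction}
\|\Sop F\|_t\le\|F\|_{t+\tau}.
\end{equation}
Put $\omega=e^{K\tau}-1$. Our parameters satisfy $\omega\le2K\tau\le1$.

\begin{lemma}[One step]\label{lem:step}
Let $F$ be tame and fix $z$. Put
\[
a^2=\E|\nabla F(\Phi)|^2,\qquad b=|\E\nabla F(\Phi)|,\qquad v=a^2-b^2 .
\]
Then
\begin{align}
|\Top F(z)-\Sop F(z)|&\le\sqrt\tau\,\omega a,\label{eq:step1}\\
|\nabla\Top F(z)|^2&\le e^{2K\tau}a^2-\sqrt\tau\,v,\label{eq:step2}\\
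\E|F(\Phi)|^2-|\Top F(z)|^2&\le\tau(\sqrt\tau+5\omega)\,a^2+\tau v.\label{eq:step3}
\end{align}
\end{lemma}

\begin{proof}
Replace the driving path $w_s$ by $w_s+sh$, where $h\in\R^p$. The derivative $R_s$ of $\Phi_s(z)$ with respect to $h$ at $h=0$ solves $R_s'=\Sigma(\Phi_s(z))R_s+I$ with $R_0=0$. Thus $K\|R_s\|\le e^{Ks}-1$, and so $\|R_\tau-\tau I\|\le\tau\omega$. Differentiating the Cameron--Martin formula at $h=0$ gives $\E[F(\Phi)w_\tau^\tran]=\E[\nabla F(\Phi)R_\tau]$. Consequently,
\begin{equation}\label{eq:ibp}
\big|\E[F(\Phi)\zeta^\tran]-\sqrt\tau\,\E\nabla F(\Phi)\big|\le\sqrt\tau\,\omega a .
\end{equation}
On the other hand, Gaussian integration by parts gives $\E[F(\bar\Phi)\xi^\tran]=\sqrt\tau\,\E\nabla F(\bar\Phi)$. Since $\bar\Phi$ and $\Phi$ have the same law, \eqref{eq:step1} follows.

The tensor $\nabla\Top F(z)$ is obtained by putting $\nabla F(\Phi)J_\tau$ in place of $F(\Phi)$ in the definition of $\Top$. Split $J_\tau=I+(J_\tau-I)$. By Bessel's inequality, the first part contributes a tensor whose squared norm is at most $b^2+\rho^2v=a^2-\sqrt\tau\,v$. By Bessel's inequality and \eqref{eq:jacobian}, the second contributes a tensor of norm at most $\omega a$. Therefore
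\[
|\nabla\Top F(z)|^2\le a^2-\sqrt\tau\,v+(2\omega+\omega^2)a^2,
\]
which is \eqref{eq:step2}.

Finally, \eqref{eq:covariance} and \eqref{eq:jacobian} give $\E|F(\Phi)|^2-|\E F(\Phi)|^2\le\tau(1+\omega)^2a^2$. By \eqref{eq:ibp} and $b\le a$, we have $|\E[F(\Phi)\zeta^\tran]|^2\ge\tau(b^2-2\omega a^2)$. So the left side of \eqref{eq:step3} is at most
\[
\tau\big[(1+\omega)^2a^2-\rho^2(a^2-v)+2\omega a^2\big]\le\tau(1-\rho^2+5\omega)a^2+\tau v .\qedhere
\]
\end{proof}

The negative term in \eqref{eq:step2} is the reason for the damping factor $\rho$. It will pay for the term $\tau v$ in \eqref{eq:step3}.

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
We will use the inequalities
\[
K,\,T,\,KT\le Q,\qquad Q\ge(12/\eta)^4,\qquad\sqrt\tau\le Q^{-6},\qquad L\le2Q^{13}.
\]
Define $F_L=\ip{\theta}{m}$ and $F_{l-1}=\Top F_l$ for $l=L,\dots,1$. These functions and all their derivatives are bounded, so they are tame.

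\emph{Step 1: recovering the record.} Given $x$, the signs of the coordinates of $Z_T$ are independent, and each differs from the corresponding coordinate of $x$ with the same probability $q\le\frac12e^{-T/2}$. The estimator $\sign(Z_T)/(1-2q)$ is therefore conditionally unbiased, with conditionally independent coordinates of variance $(1-2q)^{-2}-1\le16q$. The conditional mean $m(Z_T)$ is at least as good in every direction, so
\begin{equation}\label{eq:err1}
\E\big(\ip\theta x-F_L(Z_T)\big)^2\le8e^{-T/2}\le(\eta/4)^2 .
\end{equation}

\emph{Step 2: bounding the gradients.} Let $E_l=\|\nabla F_l\|_{l\tau}^2$. Let $v_l$ be the expectation of the quantity $v$ of Lemma~\ref{lem:step}, for $F=F_l$ and $z=Z_{(l-1)\tau}$. Averaging \eqref{eq:step2} and multiplying by $e^{2K(l-1)\tau}\ge1$, we get
\[
e^{2K(l-1)\tau}E_{l-1}+\sqrt\tau\,v_l\le e^{2Kl\tau}E_l .
\]
Since $\nabla F_L=\Sigma\theta$, we have $e^{2KT}E_L\le K^2Q^2\le Q^4$. Telescoping yields
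\begin{equation}\label{eq:energy}
\max_lE_l\le Q^4,\qquad\sqrt\tau\sum_{l=1}^Lv_l\le Q^4 .
\end{equation}

\emph{Step 3: expanding in the Gaussian increments.} For $\mathbf j=(j_1,\dots,j_L)\in\{0,\dots,p\}^L$, put $g_{\mathbf j}=\prod_lg_l(j_l)$, where $g_l(0)=1$. These random variables are orthonormal. Let $\#\mathbf j$ be the number of nonzero entries of $\mathbf j$, and let $c_{\mathbf j}=\E[F_L(Z_T)g_{\mathbf j}]$.

Conditionally on $(W_s)_{s\le(l-1)\tau}$, the pair $(Z_{l\tau},g_l)$ has the law of $(\Phi,\zeta)$ for $z=Z_{(l-1)\tau}$. By backward induction on $l$, the entries of the tensor $F_0(0)$ are $\rho^{\#\mathbf j}c_{\mathbf j}$. Put $G^*=\sum_{\mathbf j}F_0(0)_{\mathbf j}\,g_{\mathbf j}$. Then
\[
\E\big(F_L(Z_T)-G^*\big)^2=\|F_L\|_T^2-\sum_{\mathbf j}\big(2\rho^{\#\mathbf j}-\rho^{2\#\mathbf j}\big)c_{\mathbf j}^2\le\|F_L\|_T^2-|F_0(0)|^2 .
\]
The right side is the sum over $l$ of $\|F_l\|_{l\tau}^2-\|F_{l-1}\|_{(l-1)\tau}^2$. By \eqref{eq:step3} and \eqref{eq:energy},
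\begin{equation}\label{eq:err2}
\E\big(F_L(Z_T)-G^*\big)^2\le T(\sqrt\tau+10K\tau)Q^4+\sqrt\tau\,Q^4\le12KT\sqrt\tau\,Q^4\le\frac{12}{Q}\le(\eta/4)^2 .
\end{equation}

\emph{Step 4: passing to polynomials.} Define
\[
\widehat F_L=\Pi_TF_L,\qquad\widehat F_{l-1}=\Pi_{(l-1)\tau}\,\Sop\widehat F_l ,
\]
where $\Pi_0f$ is the constant $f(0)$. We first check that this recursion is the one computed by \eqref{eq:G}. Since $m(Z_T)=\E[x\mid Z_T]$, the polynomial $\widehat F_L$ has coefficient vector $\Gamma_L^{-1}N_*\theta$. Conditionally on $Z_{(l-1)\tau}=z$, the pair $(Z_{l\tau},\xi_l)$ has the law of $(\bar\Phi,\xi)$. So if a polynomial $f$ of degree at most $D$ has coefficient vector $c$, then component $0$ of $\Pi_{(l-1)\tau}\Sop f$ has coefficient vector $\Gamma_{l-1}^{-1}N_{l,0}c$, and component $j\ge1$ has coefficient vector $\rho\,\Gamma_{l-1}^{-1}N_{l,j}c$. Therefore
\[
\ip{\theta}{G(g)}=\sum_{\mathbf j}\widehat F_0(0)_{\mathbf j}\,g_{\mathbf j}.
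\]

Let $e_l=\|\widehat F_l-F_l\|_{l\tau}$. By orthonormality, $\E(\ip\theta{G(g)}-G^*)^2=e_0^2$. With $\Pi=\Pi_{(l-1)\tau}$, we have
\[
\widehat F_{l-1}-F_{l-1}=\Pi\Sop(\widehat F_l-F_l)+\Pi(\Sop-\Top)F_l+(\Pi F_{l-1}-F_{l-1}).
\]
The first term has norm at most $e_l$, by \eqref{eq:contraction}. The second has norm at most $2K\tau^{3/2}Q^2$, by \eqref{eq:step1} and \eqref{eq:energy}. The third has norm zero if $l=1$. Otherwise Theorem~\ref{thm:jackson} and \eqref{eq:energy} bound its norm by $2Q^4/\sqrt D$, and they give the same bound for $e_L$. Summing over $l$,
\begin{equation}\label{eq:err3}
e_0\le2KT\sqrt\tau\,Q^2+\frac{2LQ^4}{\sqrt D}\le\frac2{Q^3}+\frac4Q\le\frac\eta2 .
\end{equation}
The proposition follows from \eqref{eq:err1}, \eqref{eq:err2} and \eqref{eq:err3} by the triangle inequality in $L^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:determine}]
Take $\eta=\delta/2$, so that $2D\le\delta^{-CK}$. The two populations have the same generator $G$. Proposition~\ref{prop:exact} couples each of them with a standard Gaussian vector $g$. Draw $g$, draw $x$ and $x'$ from their conditional laws given $g$, and apply the triangle inequality.
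\end{proof}

\subsection{The generator with noisy moments}
Since we can afford to estimate the moments to any inverse polynomial accuracy, crude bounds suffice here. Put
\[
\Lambda=\big(36(p+1)DT^2/\tau\big)^D,\qquad\sigma=\eta\Lambda^{-9L}.
\]
By \eqref{eq:parameters}, we have $1/\sigma\le p^{\eta^{-CK}}$.

\begin{lemma}[Stability]\label{lem:stability}
Fix numbers $a_S$ with $|a_S-\E x^S|\le\sigma$ for all $S\in\FF$. Then for every unit vector $\theta$, the coupling \eqref{eq:coupling} satisfies $\E\ip{\theta}{\widetilde G(g)-x}^2\le4\eta^2$.
\end{lemma}

\begin{proof}
Each matrix in \eqref{eq:matrices} has at most $(p+1)^D$ rows and columns. Each entry has the form $\E\psi(x)$, where $\psi$ depends on at most $2D$ coordinates. Given $x$, a coordinate of $Z_t$ with $t\le T$ has $L^{4D}$ norm at most $T+\sqrt{4DT}\le3T\sqrt D$. So H\"older's inequality gives $|\psi|\le(9T^2D)^D$. The function $\psi$ has at most $4^D$ nonzero Fourier coefficients, each obeying the same bound. Hence every matrix in \eqref{eq:matrices} has norm at most $\Lambda$, and it changes by at most $\Lambda\sigma$ when the moments are replaced by the $a_S$.

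Next we show that $\|\Gamma_l^{-1}\|\le\Lambda$. This is clear for $l=0$, so let $t=l\tau>0$. Fix $x$, and expand a polynomial $q$ of degree at most $D$ in the orthonormal Hermite polynomials of the variable $(z-tx)/\sqrt t$. The squared coefficients of this expansion sum to $\E[q(Z_t)^2\mid x]$. The univariate orthonormal Hermite polynomial of degree $r$ has coefficients of $\ell^1$ norm at most $\sqrt{r!}$. So each element of our basis, written in monomials of $z$, has coefficients of $\ell^1$ norm at most $(\sqrt D(1+T)/\sqrt\tau)^D$. The vector $c$ of monomial coefficients of $q$ thus satisfies
\[
|c|^2\le(p+1)^D\big(D(1+T)^2/\tau\big)^D\,\E[q(Z_t)^2\mid x]\le\Lambda\,\E[q(Z_t)^2\mid x].
\]
Averaging over $x$ gives $|c|^2\le\Lambda\ip{\Gamma_lc}{c}$, as claimed.

Since $\Lambda^2\sigma\le1/2$, the perturbed $\Gamma_l$ is invertible. Its inverse has norm at most $2\Lambda$ and differs from $\Gamma_l^{-1}$ by at most $2\Lambda^3\sigma$. The coefficient of $g_{\mathbf j}$ in $G(g)$ is $\rho^{\#\mathbf j}$ times a product of $2L+2$ of these matrices and inverses. Replacing the factors one at a time, and summing over the $(p+1)^L$ orthonormal variables $g_{\mathbf j}$, we obtain
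\[
\big(\E\ip{\theta}{\widetilde G(g)-G(g)}^2\big)^{1/2}\le(p+1)^{L/2}(2L+2)(2\Lambda)^{2L+1}\cdot2\Lambda^3\sigma\le\Lambda^{9L}\sigma=\eta .
\]
It remains to apply Proposition~\ref{prop:exact}.
\end{proof}

\subsection{Accuracy}
We will use Chebyshev's inequality in the following form. If $u_1,\dots,u_k$ are independent random vectors with $\E|u_r|^4\le\beta$, then
\begin{equation}\label{eq:chebyshev}
\mathbb P\Big\{\Big\|\sum_{r=1}^k\big(u_ru_r^\tran-\E u_ru_r^\tran\big)\Big\|>sk\Big\}\le\frac{\beta}{s^2k}.
\end{equation}
Indeed, the expected squared Euclidean norm of the sum is at most $\beta k$.

\begin{proof}[Proof of Theorem~\ref{thm:accuracy}]
Take $k$ independent copies $(x_r',g^{(r)})$ of the pair $(x,g)$ from \eqref{eq:coupling}, independent of $X$ and of the Laplacian noise. Use the $g^{(r)}$ as the Gaussian inputs in Step~3, and let $X'=(x_1',\dots,x_k')$. This defines the coupling. Recall that $\eta=\delta^2/121\ge\delta^9$ and $|\FF|\le(p+1)^{2D}$. If $C$ is large enough, the assumption on $n$ and $k$ makes each of the three failure probabilities below at most $\gamma/3$.

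\emph{The moments.} Each $a_S$ is an unbiased estimate of $\E x^S$, with variance at most $1/n+8|\FF|^2/(\e n)^2\le9|\FF|^2/(\e n)$. So the hypothesis of Lemma~\ref{lem:stability} fails with probability at most $9|\FF|^3/(\e n\sigma^2)$. Condition on values $(a_S)$ for which it holds.

\emph{The generated matrix.} The rows $u_r$ of $V-X'$ are independent, and $\|\E u_ru_r^\tran\|\le4\eta^2$ by Lemma~\ref{lem:stability}. Each coordinate of $\widetilde G(g)$ is a polynomial of degree at most $L$ in Gaussian variables, with $L^2$ norm at most $1+2\eta\le2$. By hypercontractivity~\cite[Chapter~5]{Janson}, its $L^4$ norm is at most $2\cdot3^{L/2}$. Hence $\E|u_r|^4\le9^{L+2}p^2$. By \eqref{eq:chebyshev} with $s=\eta^2$, except with probability $9^{L+2}p^2/(\eta^4k)$, we have
\begin{equation}\label{eq:V}
\|V-X'\|\le\sqrt{5\eta^2k}\le3\eta\sqrt k .
\end{equation}
The matrix $X'$ is feasible in Step~4. So $\|U-V\|\le4\eta\sqrt k$, and
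\begin{equation}\label{eq:U}
\|U-X'\|\le7\eta\sqrt k .
\end{equation}

\emph{The rounding.} Condition on everything before Step~5. The entries of $Y-U$ are independent and centered. Thus $\E(Y-U)^\tran(Y-U)$ is diagonal, and by \eqref{eq:U} its $i$th entry is
\[
\sum_{r=1}^k(1-U_{ri}^2)\le2\sum_{r=1}^k|U_{ri}-X'_{ri}|\le2\sqrt k\,\|U-X'\|\le14\eta k .
\]
Apply \eqref{eq:chebyshev} to the rows of $Y-U$, with $\beta=16p^2$ and $s=\eta$. Except with probability $16p^2/(\eta^2k)$, we get $\|Y-U\|^2\le15\eta k$. Together with \eqref{eq:U}, this gives
\[
\|Y-X'\|\le\big(7\eta+\sqrt{15\eta}\big)\sqrt k\le11\sqrt{\eta k}=\delta\sqrt k .
\]

\emph{The running time.} Steps 1--3 involve only Gaussian moments and operations on matrices with at most $(p+1)^D$ rows and columns. Step~4 is a semidefinite program of size polynomial in $k$ and $p$, to be solved to a prescribed additive error. We may assume that the entries of $V$ are at most $2\sqrt k$ in absolute value, since otherwise \eqref{eq:V} has failed and any feasible $U$ may be returned. So this step takes polynomial time as well.
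\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:marginals}]
Apply Theorem~\ref{thm:accuracy} with $\delta/d$ in place of $\delta$. With probability at least $1-\gamma$, every marginal of dimension at most $d$ differs between $Y$ and $X'$ by at most $d(\delta/d)^2/4\le\delta/3$. There are at most $(2p+1)^d$ such marginals. By Hoeffding's inequality, their values on $X$ and on $X'$ are all within $\delta/3$ of their values under $\nu$, except with probability $4(2p+1)^d\exp(-2\delta^2\min(n,k)/9)\le\gamma$.
\end{proof}

\section{Open problems}

Our hypothesis bounds the covariance under all external fields. Spectral independence in its original form~\cite{ALO} asks for a bound only after conditioning on the values of some attributes. It covers further models, such as the hard-core model in its uniqueness regime. Our proof does not apply under this assumption alone, and we do not know whether Theorem~\ref{thm:accuracy} remains true.

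Real populations often consist of a few well-separated groups, and then the covariance matrix has a few eigenvalues of order $p$. Is it enough that, under every field, all but a bounded number of eigenvalues are at most $K$? This would cover mixtures of boundedly many populations from our class.

Finally, for fixed $K$, the dimension of the marginals needed in Corollary~\ref{cor:determine} is polynomial in $1/\delta$, but the exponent is only known to lie between $2$ and $CK$. Every population has $\chi(\nu)\le p$, so by~\cite{UV} a running time polynomial in both $p$ and $K$ is impossible if one-way functions exist. It would be valuable to know whether time $p^{\mathrm{poly}(K/\delta)}$ can be achieved.

\begin{thebibliography}{99}

\bibitem{Afzali} M.~Afzali, H.~Ashtiani, A.~Bie, G.~Kamath, P.~Liu, A.~Mouzakis, V.~Singhal, \emph{Actually, all learnable distribution classes are privately learnable}, arXiv:2610.28878.

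\bibitem{AASV} Y.~Alimohammadi, N.~Anari, K.~Shiragur, T.-D.~Vuong, \emph{Fractionally log-concave and sector-stable polynomials: counting planar matchings and more}, STOC 2021.

\bibitem{AHLVXY} N.~Anari, Y.~Huang, T.~Liu, T.-D.~Vuong, B.~Xu, K.~Yu, \emph{Parallel discrete sampling via continuous walks}, STOC 2023.

\bibitem{ALO} N.~Anari, K.~Liu, S.~Oveis Gharan, \emph{Spectral independence in high-dimensional expanders and applications to the hardcore model}, FOCS 2020.

\bibitem{AOV} N.~Anari, S.~Oveis Gharan, C.~Vinzant, \emph{Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids}, FOCS 2018.

\bibitem{Barak} B.~Barak, K.~Chaudhuri, C.~Dwork, S.~Kale, F.~McSherry, K.~Talwar, \emph{Privacy, accuracy, and consistency too: a holistic solution to contingency table release}, PODS 2007.

\bibitem{BK} P.~Bizeul, B.~Klartag, \emph{Entropy and learning of Lipschitz functions under log-concave measures}, preprint, 2025.

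\bibitem{BSV} M.~Boedihardjo, T.~Strohmer, R.~Vershynin, \emph{Privacy of synthetic data: a statistical framework}, arXiv:2109.01748.

\bibitem{BSVcov} M.~Boedihardjo, T.~Strohmer, R.~Vershynin, \emph{Covariance's loss is privacy's gain: computationally efficient, private and accurate synthetic data}, arXiv:2107.05824.

\bibitem{BSVmeasures} M.~Boedihardjo, T.~Strohmer, R.~Vershynin, \emph{Private measures, random walks, and synthetic data}, Probab. Theory Related Fields, 2024.

\bibitem{BL} N.~Bojkovic, P.-L.~Loh, \emph{Differentially private synthetic data with private density estimation}, arXiv:2405.04554.

\bibitem{CCLLSZ} S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim, A.~Zhang, \emph{Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions}, ICLR 2023.

\bibitem{DHZ} R.~Ding, Y.~He, Y.~Zhu, \emph{Minimax optimal differentially private synthetic data for smooth queries}, arXiv:2602.01607.

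\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, A.~Smith, \emph{Calibrating noise to sensitivity in private data analysis}, TCC 2006.

\bibitem{EM} A.~El Alaoui, A.~Montanari, \emph{An information-theoretic view of stochastic localization}, IEEE Trans. Inform. Theory, 2022.

\bibitem{EMS} A.~El Alaoui, A.~Montanari, M.~Sellke, \emph{Sampling from the Sherrington--Kirkpatrick Gibbs measure via algorithmic stochastic localization}, FOCS 2022.

\bibitem{Eldan} R.~Eldan, \emph{Thin shell implies spectral gap up to polylog via a stochastic localization scheme}, Geom. Funct. Anal., 2013.

\bibitem{EKZ} R.~Eldan, F.~Koehler, O.~Zeitouni, \emph{A spectral condition for spectral gap: fast mixing in high-temperature Ising models}, Probab. Theory Related Fields, 2022.

\bibitem{ES} R.~Eldan, O.~Shamir, \emph{Log concavity and concentration of Lipschitz functions on the Boolean hypercube}, J. Funct. Anal., 2022.

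\bibitem{GKL} K.~Gatmiry, J.~Kelner, H.~Lee, \emph{Learning mixtures of Gaussians using diffusion models}, preprint, 2024.

\bibitem{Ghazi} B.~Ghazi, C.~Guzm\'an, P.~Kamath, A.~Knop, R.~Kumar, P.~Manurangsi, \emph{Fixed-parameter tractability of private synthetic data generation}, arXiv:2606.11283.

\bibitem{HVZ} Y.~He, R.~Vershynin, Y.~Zhu, \emph{Algorithmically effective differentially private synthetic data}, arXiv:2302.05552.

\bibitem{HKZ} D.~Hsu, S.~Kakade, T.~Zhang, \emph{A spectral algorithm for learning hidden Markov models}, J. Comput. System Sci., 2012.

\bibitem{Janson} S.~Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.

\bibitem{KLSU} G.~Kamath, J.~Li, V.~Singhal, J.~Ullman, \emph{Privately learning high-dimensional distributions}, COLT 2019.

\bibitem{KP} B.~Klartag, E.~Putterman, \emph{Spectral monotonicity under Gaussian convolution}, Ann. Fac. Sci. Toulouse Math., 2023.

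\bibitem{LS} R.~Liptser, A.~Shiryaev, \emph{Statistics of Random Processes I}, second edition, Springer, 2001.

\bibitem{Poon} C.-C.~Poon, \emph{Unique continuation for parabolic equations}, Comm. Partial Differential Equations, 1996.

\bibitem{UV} J.~Ullman, S.~Vadhan, \emph{PCPs and the hardness of generating private synthetic data}, TCC 2011.

\bibitem{VK} A.~Veretennikov, N.~Krylov, \emph{On explicit formulas for solutions of stochastic equations}, Math. USSR-Sb., 1976.

\bibitem{ZKKW} H.~Zhang, G.~Kamath, J.~Kulkarni, Z.~S.~Wu, \emph{Privately learning Markov random fields}, ICML 2020.

\end{thebibliography}

\end{document}
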